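# A Short Convergence Proof for the Distributed Nesterov-like Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— For smooth convex minimization on a single processor, Nesterov's method has cost error $O(1/k^2)$ after $k$ iterations. Jakovetić, Moura, and Xavier carried the method over to networks and proved that, with a suitable constant step size, every node reaches accuracy $\epsilon$ in $O(1/\epsilon)$ iterations. We give a short, self-contained proof of their theorem, with the same assumptions and constants. The network is handled by adding up one scalar inequality over the edges of a spanning tree, so that no Poincaré-type bound on the Laplacian is needed. The accelerated rate, which the original proof quotes, is derived from a one-step contraction. Counting how often each tree edge is used also reduces the bound on the asymptotic error by a factor of more than three.**

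## I. INTRODUCTION

Nesterov [1] showed that adding momentum to the gradient method gives cost error $O(1/k^2)$ on smooth convex functions. Jakovetić, Moura, and Xavier [2] used this to accelerate the distributed gradient method of [3]. This paper simplifies the proof of their main theorem.

The setting is a connected network of $N$ nodes that minimize a sum of private convex costs over a common constraint set. Reference [2] gives each node its own copy of the variable and penalizes disagreement across edges quadratically. It calls the result the *clone problem* and runs Nesterov's method on it. The analysis has three tasks: bound the clone error, pass to the true error at each node, and count iterations. We keep this outline and simplify as follows.

1. *The network.* Reference [2] selects the node whose estimate is farthest from that of a given node and joins the two by a path. It then uses Jensen's inequality to bound the Laplacian form from below, and maximizes a quadratic in the largest disagreement. We do without the extremal node, Jensen's inequality, and the Laplacian bound. Instead, each of the $N-1$ edges of a spanning tree is compared with its own penalty term, and the argument becomes the single display (12).
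2. *The clone error.* Reference [2] quotes this bound. For $N=1$ the theorem is itself the centralized accelerated rate, so a self-contained proof must derive it. We do so with one auxiliary sequence of points and one quantity that shrinks by the factor $\left(\frac{k+1}{k+2}\right)^2$ at iteration $k$.
3. *The iteration count.* This becomes a direct substitution.

We take for granted only the quadratic bounds for a smooth convex function and the basic inequality for a projection. They are stated in (5) and (6).

We now discuss related work and the origin of the ideas. The one-step inequality (9) is that of Beck and Teboulle [4, Lemma 2.3]. Applying it at a convex combination of the current iterate and a solution is the approach of Tseng [5], also found in [6], [7]. Those proofs carry a further extrapolated sequence inside a Lyapunov function, as does [8, Lemma 2]. We measure progress at the comparison point itself, which makes that sequence unnecessary. This part of our proof is a rearrangement of the known argument, not a new mechanism of acceleration. A related view of acceleration as contraction toward an anchor point is described in [9, Sec. 4.5].

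Other network analyses rely on a spectral gap [8], [10], or on the norm of a dual solution [11, Theorem 4.1], and they establish different statements. Our tree argument is closest to the fact that an *unsquared* disagreement penalty with a large enough weight is exact [12], [13]. We write such a penalty on a tree and dominate it, edge by edge, by the quadratic one. The scalar inequality we use for this is the one that [2] applies to the largest disagreement. Counting the paths through an edge, as in our closing remark, is familiar from the canonical path method [14]. To our knowledge, the edgewise proof of the theorem in [2] has not appeared before.

Section II sets up the model and the algorithm. Section III states and proves the theorem. Section IV shows that the sharpened tree inequality can hold with equality, and Section V concludes.

We write $\|\cdot\|$ for the Euclidean norm, $(\cdot)^\top$ for the transpose, and $P_{\mathcal C}$ for the Euclidean projection onto a non-empty closed convex set $\mathcal C$. A vector $x\in\mathbb R^{Nd}$ has blocks $x_1,\dots,x_N\in\mathbb R^d$. The dimension $d\ge1$ is arbitrary.

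## II. DISTRIBUTED NESTEROV-LIKE GRADIENT ALGORITHM

The model, the algorithm, and the clone problem in this section are those of [2].

### A. Optimization and network models

**Optimization model.** Node $i$ holds a cost $f_i:\mathbb R^d\to\mathbb R$, and the common goal is to attain

$$f^\star:=\min_{y\in\mathcal Y}f(y),\qquad f(y):=\sum_{i=1}^N f_i(y).\tag{1}$$

*Assumption 1.*

(a) Every $f_i$ is convex and coercive, and there is $G'>0$ with $|f_i(y)-f_i(z)|\le G'\|y-z\|$ for all $i$ and all $y,z\in\mathcal Y$.

(b) Every $f_i$ is differentiable, and $\nabla f_i$ is Lipschitz on $\mathbb R^d$ with constant $L_{f_i}>0$.

(c) $\mathcal Y$ is a non-empty closed convex subset of $\mathbb R^d$.

We put $L:=\max_iL_{f_i}$.

**Communication model.** The nodes are the vertices of a graph $\mathcal G$ with edge set $E$.

*Assumption 2.* $\mathcal G$ is a fixed, simple, undirected, connected graph.

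Let $O_i$ be the set of neighbors of node $i$. Let $\mathcal L$ be the Laplacian of $\mathcal G$ (degree matrix minus adjacency matrix), and $\lambda_N(\mathcal L)$ its largest eigenvalue.

### B. The algorithm

Fix a penalty parameter $\rho>0$ and a step size $\alpha>0$. Starting from $x_i(0)=y_i(0)\in\mathcal Y$, node $i$ computes, for $k\ge1$,

$$\begin{aligned}
x_i(k)&=P_{\mathcal Y}\Big\{(1-\alpha\rho|O_i|)\,y_i(k-1)+\alpha\rho\sum_{j\in O_i}y_j(k-1)-\alpha\nabla f_i(y_i(k-1))\Big\},\\
y_i(k)&=x_i(k)+\frac{k-1}{k+2}\big(x_i(k)-x_i(k-1)\big).
\end{aligned}\tag{2}$$

### C. The clone problem

For an edge $e=\{r,s\}$, let $\delta_e(x):=\|x_r-x_s\|$. The clone problem is to minimize

$$\Psi_\rho(x):=\sum_{i=1}^Nf_i(x_i)+\frac\rho2\sum_{e\in E}\delta_e(x)^2\tag{3}$$

over $\mathcal Y^N$. Since $\Psi_\rho$ is continuous and coercive, a minimizer exists. Let $x^\star(\rho)$ be any minimizer and $\Psi_\rho^\star$ the minimum value. Taking all blocks equal to a solution of (1) shows that $\Psi_\rho^\star\le f^\star$.

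The $i$-th block of $\nabla\Psi_\rho(x)$ is $\nabla f_i(x_i)+\rho\sum_{j\in O_i}(x_i-x_j)$, and projection onto $\mathcal Y^N$ acts block by block. Hence the first line of (2) reads

$$x(k)=P_{\mathcal Y^N}\{y(k-1)-\alpha\nabla\Psi_\rho(y(k-1))\}.\tag{4}$$

We record the two elementary facts that we use (see, e.g., [15]). First, $\Psi_\rho$ is convex and its gradient is Lipschitz with constant $L_\Psi:=L+\rho\lambda_N(\mathcal L)$. Integrating the gradient along a segment gives, for all $v,y\in\mathbb R^{Nd}$,

$$0\le\Psi_\rho(v)-\Psi_\rho(y)-\nabla\Psi_\rho(y)^\top(v-y)\le\frac{L_\Psi}2\|v-y\|^2.\tag{5}$$

Second, if $x=P_{\mathcal Y^N}\{z\}$ and $u\in\mathcal Y^N$, then $(z-x)^\top(u-x)\le0$, that is,

$$\|x-z\|^2+\|x-u\|^2\le\|u-z\|^2.\tag{6}$$

## III. CONVERGENCE ANALYSIS

**Theorem 1** ([2, Theorem 1]). *Let Assumptions 1 and 2 hold, and run (2) with $\alpha=1/(L+\rho\lambda_N(\mathcal L))$.*

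*(a) At every node $j$ and every iteration $k\ge1$,*

$$f(x_j(k))-f^\star\le\frac{N^2(N-1)(G')^2}{2\rho}+\frac{2\,(L+\rho\lambda_N(\mathcal L))\,\|x(0)-x^\star(\rho)\|^2}{k^2}.\tag{7}$$

*(b) Suppose also that $\|y\|\le B'$ on $\mathcal Y$. Given $\epsilon>0$, take $\rho=N^2(N-1)(G')^2/\epsilon$. Then $f(x_j(k))-f^\star\le\epsilon$ at every node $j$ whenever*

$$k\ge k_0(\epsilon):=\frac{4N^2\sqrt{\lambda_N(\mathcal L)}\,G'B'}{\epsilon}+\frac{4\sqrt N\,B'\sqrt L}{\sqrt\epsilon}.\tag{8}$$

The proof shows that the first term in (7) is a cost of $(NG')^2/(2\rho)$ for each edge of a spanning tree. (For $N=1$ there are no edges, $\rho$ plays no role, and this term is read as zero.)

*Proof:* For part (a), we bound the clone error and then pass to the true error.

**The clone error.** Write $x^\star=x^\star(\rho)$ and $\varphi:=2\alpha(\Psi_\rho-\Psi_\rho^\star)$. The function $\varphi$ is convex, nonnegative on $\mathcal Y^N$, and zero at $x^\star$.

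Consider a gradient step from any point $y$. Let $z=y-\alpha\nabla\Psi_\rho(y)$ and $x=P_{\mathcal Y^N}\{z\}$. The quadratic

$$q(v):=\varphi(y)+2\alpha\nabla\Psi_\rho(y)^\top(v-y)+\|v-y\|^2$$

differs from $\|v-z\|^2$ by a constant. Since $\alpha L_\Psi=1$, (5) says that $\varphi(v)\le q(v)\le\varphi(v)+\|v-y\|^2$. Together with (6), this gives, for every $u\in\mathcal Y^N$,

$$\varphi(x)+\|x-u\|^2\le q(x)+\|x-u\|^2\le q(u)\le\varphi(u)+\|y-u\|^2.\tag{9}$$

We follow the right side of (9) along the iterations. For $k\ge0$, set

$$u(k):=\frac{k\,x(k)+2x^\star}{k+2}\in\mathcal Y^N,\qquad V(k):=\varphi(u(k))+\|y(k)-u(k)\|^2,$$

so that $V(0)=\|x(0)-x^\star\|^2$. For $k\ge1$ and $c_k:=\frac{k+1}{k+2}$, we have

$$y(k)-u(k)=c_k\big(x(k)-u(k-1)\big),\qquad\varphi(u(k))\le\frac k{k+2}\,\varphi(x(k))\le c_k^2\,\varphi(x(k)).\tag{10}$$

In the identity, both sides multiplied by $k+2$ equal $(k+1)x(k)-(k-1)x(k-1)-2x^\star$, by (2). The inequalities follow from convexity and $k(k+2)\le(k+1)^2$. Now use (10), and then (9) with $y=y(k-1)$ and $u=u(k-1)$:

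$$V(k)\le c_k^2\Big(\varphi(x(k))+\|x(k)-u(k-1)\|^2\Big)\le c_k^2\,V(k-1).$$

Since $c_1\cdots c_{k-1}=2/(k+1)$, it follows that $\varphi(x(k))\le V(k-1)\le4V(0)/(k+1)^2$. That is,

$$\Psi_\rho(x(k))-\Psi_\rho^\star\le\frac{2L_\Psi\|x(0)-x^\star\|^2}{(k+1)^2}.\tag{11}$$

**From the clone error to the true error.** Let $T\subseteq E$ be the $N-1$ edges of a spanning tree, and let $x\in\mathcal Y^N$. Any two nodes are joined by a path in $T$, so $\|x_j-x_i\|\le\sum_{e\in T}\delta_e(x)$. By Assumption 1(a) and the inequality $a\delta\le\frac\rho2\delta^2+\frac{a^2}{2\rho}$,

$$f(x_j)\le\sum_{i=1}^Nf_i(x_i)+\sum_{e\in T}NG'\,\delta_e(x)\le\Psi_\rho(x)+(N-1)\frac{(NG')^2}{2\rho}.\tag{12}$$

Take $x=x(k)$ and apply (11) and $\Psi_\rho^\star\le f^\star$. This proves (a).

**The iteration count.** With the $\rho$ of part (b), the first term in (7) is at most $\epsilon/2$. Moreover, $\|x(0)-x^\star\|^2\le4N(B')^2$ and $\rho\le N^3(G')^2/\epsilon$. The numerator of the second term is therefore at most

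$$\frac\epsilon2\left(\frac{16N^4\lambda_N(\mathcal L)(G'B')^2}{\epsilon^2}+\frac{16N(B')^2L}{\epsilon}\right)\le\frac\epsilon2\,k_0(\epsilon)^2,$$

because the two summands are the squares of those in (8). So the second term is also at most $\epsilon/2$ when $k\ge k_0(\epsilon)$. ∎

**Remark.** The factor $N$ in (12) overcounts. Let $n_e$ be the number of nodes whose tree path to $j$ uses the edge $e$. Then $\sum_i\|x_j-x_i\|\le\sum_{e\in T}n_e\delta_e(x)$, and the same two steps give

$$f(x_j)\le\Psi_\rho(x)+\frac{(G')^2}{2\rho}\sum_{e\in T}n_e^2.\tag{13}$$

Suppose that every node $j$ has a spanning tree with $\sum_en_e^2\le S$. Then $S$ may replace $N^2(N-1)$ in (7) and in the choice of $\rho$, and $\sqrt{NS}$ may replace $N^2$ in (8). Two choices of $S$ are always available.

- For a shortest-path tree rooted at $j$, the sum $\sum_en_e$ is the total distance from the nodes to $j$. It is at most $N\,\mathrm{Diam}$, where $\mathrm{Diam}$ is the diameter of $\mathcal G$. Since $n_e\le N$, we may take $S=N^2\,\mathrm{Diam}$. This recovers the diameter refinement in [2].
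- For any spanning tree, list the nodes other than $j$ in order of non-increasing tree distance from $j$. The edge leading from the $m$-th node toward $j$ is used only by nodes among the first $m$. Hence we may take $S=\sum_{m=1}^{N-1}m^2=N(N-1)(2N-1)/6$, which is less than $N^2(N-1)/3$ for $N\ge2$.

## IV. ANALYTICAL EXAMPLE

This example, which is not needed for Theorem 1, shows that treating the edges separately loses nothing when the network is a tree.

**Setup.** Let $\mathcal G$ be a tree, $d=1$, and $\mathcal Y=[-B',B']$ with $B'=N^2G'/\rho$. Give every node the cost $f_i(y)=G'y+\operatorname{dist}(y,\mathcal Y)^2$, which satisfies Assumption 1. Set $x_j=0$, and let the value decrease by $G'n_e/\rho$ across each edge $e$ as one moves away from $j$. The resulting vector $x$ lies in $\mathcal Y^N$.

**Results.** The costs are linear on $\mathcal Y$, so

$$f(x_j)-\Psi_\rho(x)=\sum_{e\in E}\Big(G'n_e\,\delta_e(x)-\frac\rho2\,\delta_e(x)^2\Big)=\frac{(G')^2}{2\rho}\sum_{e\in E}n_e^2.$$

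Thus (13) holds with equality. On a path with endpoint $j$, the numbers $n_e$ are $1,\dots,N-1$, and the second value of $S$ in the Remark is attained. This is sharpness of the comparison between $f$ and $\Psi_\rho$ over feasible points. We do not claim that the iterates of (2) attain the bound.

## V. CONCLUSION

We proved both parts of the convergence theorem in [2] from the basic inequalities for smooth convex functions and projections. A one-step contraction gives the accelerated rate on the clone problem, and a sum over the edges of a spanning tree transfers it to every node. The same sum yields the diameter refinement in [2] and a smaller asymptotic error bound on every connected network with at least two nodes.

## REFERENCES

[1] Y. E. Nesterov, "A method for solving the convex programming problem with convergence rate $O(1/k^2)$," *Dokl. Akad. Nauk SSSR*, vol. 269, pp. 543–547, 1983.

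[2] D. Jakovetić, J. M. F. Moura, and J. Xavier, "Distributed Nesterov-like gradient algorithms," in *Proc. 51st IEEE Conference on Decision and Control*, 2012, doi:10.1109/CDC.2012.6425938.

[3] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Transactions on Automatic Control*, vol. 54, no. 1, pp. 48–61, 2009.

[4] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, no. 1, pp. 183–202, 2009.

[5] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[6] L. Vandenberghe, "Optimization methods for large-scale systems," lecture notes for EE236C, UCLA, 2010.

[7] A. Chambolle and C. Dossal, "On the convergence of the iterates of the 'fast iterative shrinkage/thresholding algorithm'," *Journal of Optimization Theory and Applications*, vol. 166, no. 3, pp. 968–982, 2015.

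[8] D. Jakovetić, J. Xavier, and J. M. F. Moura, "Fast distributed gradient methods," *IEEE Transactions on Automatic Control*, vol. 59, no. 5, pp. 1131–1146, 2014.

[9] A. V. Gasnikov *et al.*, "How to look inside the black box: A survey of Yu. E. Nesterov's contributions," arXiv:2611.07114, 2026.

[10] D. Jakovetić, D. Bajović, N. Krejić, and N. Krklec Jerinkić, "Distributed gradient methods with variable number of working nodes," arXiv:1504.04049, 2015.

[11] E. Gorbunov, D. Dvinskikh, and A. Gasnikov, "Optimal decentralized distributed algorithms for stochastic convex optimization," arXiv:1911.07363, 2019.

[12] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264, 2013.

[13] H. Wang, "Exact decentralized optimization via explicit $\ell_1$ consensus penalties," arXiv:2512.00268, 2025.

[14] P. Diaconis and D. Stroock, "Geometric bounds for eigenvalues of Markov chains," *Annals of Applied Probability*, vol. 1, no. 1, pp. 36–61, 1991.

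[15] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer Academic Publishers, 2004.
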